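\documentclass[journal, onecolumn, 11pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\naturals}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\title{\Large{A Short Proof of Sason's Lower Bound on the Total Variation
Distance for the Poisson Approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The total variation distance between a sum of independent Bernoulli random
variables with parameters $p_1, \ldots, p_n$ and a Poisson random variable with
the same mean $\lambda$ is shown to be at least
$(1+8\lambda)^{-1} \sum_j p_j^2$. The proof compares the two characteristic
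functions at a single point. An elementary inequality shows that, for every
$\lambda>0$, this coefficient is at least as large as the one that Sason (2013)
defined by a three-parameter optimization. His theorem therefore follows at full
strength.
\end{abstract}

\section{Introduction}

A count of rare independent events is approximately Poisson distributed, and
lower bounds on the error tell us how far this approximation can be pushed.
Throughout this letter, $\{X_j\}_{j=1}^n$ are independent Bernoulli random
variables with $\E(X_j) = p_j \in [0,1]$, and
\[
W \triangleq \sum_{j=1}^n X_j, \qquad
\lambda \triangleq \sum_{j=1}^n p_j > 0, \qquad Z \sim \Po(\lambda).
\]
The distribution of $W$ is denoted by $P_W$.

\begin{definition}
For probability mass functions $P$ and $Q$ on
$\naturals_0 \triangleq \{0,1,\ldots\}$, the total variation distance is
\begin{equation}
\dtv(P,Q) \triangleq \sup_{A \subseteq \naturals_0} \bigl(P(A)-Q(A)\bigr)
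= \frac12 \sum_{k \in \naturals_0} |P(k)-Q(k)|.
\label{eq: tv}
\end{equation}
\end{definition}

Le Cam (1960) bounded $\dtv(P_W, \Po(\lambda))$ from above by $\sum_j p_j^2$; see
Novak (2019) for a survey of the later work. The correct order of magnitude was
found by Barbour and Hall (1984), who used the Chen-Stein method (Chen (1975)).

\begin{theorem}[Barbour and Hall]
In the above setting,
\begin{equation}
\frac{1}{32} \min\Bigl\{1, \frac{1}{\lambda}\Bigr\} \sum_{j=1}^n p_j^2
\leq \dtv(P_W, \Po(\lambda))
\leq \frac{1-e^{-\lambda}}{\lambda} \sum_{j=1}^n p_j^2 .
\label{eq: BH}
\end{equation}
\label{theorem: BH}
\end{theorem}

Their lower bound comes from inserting
$f(k) = (k-\lambda) \exp\bigl(-(k-\lambda)^2/(\theta\lambda)\bigr)$ into the
Chen-Stein identity. Sason (2013), the work closest to ours, replaced the two
centerings in $f$ by free parameters and obtained a better coefficient
$K_1(\lambda)$. His proof estimates, for every choice of the three parameters,
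both the expected increments of $f$ and the supremum of
$|\lambda f(k+1) - k f(k)|$. The resulting coefficient is evaluated numerically.

This letter derives Sason's theorem from a stronger bound in closed form. We test
the two distributions directly against a cosine. Since a cosine is bounded by~1,
there is no supremum to estimate, and the proof reduces to one derivative and one
second moment.

The ingredients are known. Characteristic functions are a standard source of
lower bounds on probability metrics (see \v{C}ekanavi\v{c}ius (2016)), and their
long history in Poisson approximation is reviewed by Zacharovas and Hwang (2010).
We pass from $W$ to $Z$ by thinning $W$ and adding an independent Poisson
variable. Up to a time change, this is the immigration-death semigroup of Barbour
(1988), and Johnson (2007) used the same path to study entropy. The idea of
bounding an expectation from below by means of a quadratic and a second moment is
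taken from Barbour and Hall (1984). We have not found the resulting bound in the
literature.

\section{Lower Bounds on the Total Variation Distance}

We state the closed-form bound first, and then Sason's theorem.

\begin{theorem}
Let $W$ be a sum of independent Bernoulli random variables with parameters
$p_1, \ldots, p_n$, and let $\lambda = \E(W) > 0$. Then
\begin{equation}
\dtv(P_W, \Po(\lambda)) \geq \frac{1}{1+8\lambda} \sum_{j=1}^n p_j^2 .
\label{eq: main}
\end{equation}
\label{theorem: main}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{subsection: main}.
\end{IEEEproof}

\vspace*{0.1cm}
Sason's coefficient is
\begin{equation}
K_1(\lambda) \triangleq
\sup_{\alpha_1 \in \reals, \;\; \alpha_2 \leq \lambda + \frac32, \;\; \theta > 0} \;
\frac{1-h_\lambda(\alpha_1,\alpha_2,\theta)}{2\, g_\lambda(\alpha_1,\alpha_2,\theta)},
\label{eq: K1}
\end{equation}
where, with $v_+ \triangleq \max\{v,0\}$,
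\begin{align}
h_\lambda &\triangleq
\frac{3\lambda + (2-\alpha_2+\lambda)^3 - (1-\alpha_2+\lambda)^3}{\theta\lambda}
+ \frac{|\alpha_1-\alpha_2| \bigl(2\lambda + |3-2\alpha_2|\bigr)}{\theta\lambda}
\exp\Bigl(-\frac{(1-\alpha_2)_+^2}{\theta\lambda}\Bigr), \label{eq: h} \\
g_\lambda &\triangleq \max\Bigl\{
\bigl| (1+\eta)\lambda + \max_{u \in \mathcal{U}} x(u) \bigr|, \;
\bigl| (2e^{-3/2}+\eta)\lambda - \min_{u \in \mathcal{U}} x(u) \bigr| \Bigr\},
\qquad \eta \triangleq \sqrt{\frac{2}{\theta\lambda e}} \, |\alpha_1-\alpha_2|.
\label{eq: g}
\end{align}
Here $x(u) \triangleq (c_0 + c_1 u + c_2 u^2) \, e^{-u^2}$ with
\[
c_0 \triangleq (\alpha_2-\alpha_1)(\lambda-\alpha_2), \qquad
c_1 \triangleq \sqrt{\theta\lambda} \, (\lambda+\alpha_1-2\alpha_2), \qquad
c_2 \triangleq -\theta\lambda,
\]
and $\mathcal{U}$ is the set of critical points of $x$, that is, the set of real
roots of $2c_2u^3 + 2c_1u^2 - 2(c_2-c_0)u - c_1$.

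\begin{theorem}
For every $\lambda>0$,
\begin{equation}
K_1(\lambda) \leq \frac{1}{1+8\lambda}.
\label{eq: domination}
\end{equation}
Consequently, Theorem~2 of Sason (2013) holds: under the assumptions of
Theorem~\ref{theorem: main},
\begin{equation}
K_1(\lambda) \sum_{j=1}^n p_j^2 \leq \dtv(P_W, \Po(\lambda))
\leq \frac{1-e^{-\lambda}}{\lambda} \sum_{j=1}^n p_j^2 .
\label{eq: Sason}
\end{equation}
\label{theorem: Sason}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{subsection: Sason}.
\end{IEEEproof}

\begin{remark}
The upper bound in \eqref{eq: Sason} is the one in Theorem~\ref{theorem: BH}, and
Sason (2013) quotes it without proof. Its classical proof is recalled in
Section~\ref{subsection: upper}, only to keep this letter self-contained.
\end{remark}

\begin{corollary}
The constant $\frac{1}{32}$ in \eqref{eq: BH} can be replaced by $\frac19$.
\label{corollary: ninth}
\end{corollary}
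\begin{IEEEproof}
Use $1+8\lambda \leq 9 \max\{1,\lambda\}$ in \eqref{eq: main}.
\end{IEEEproof}

\section{Outlook}

Lower bounds of this kind enter the estimates of Sason (2012) for the difference
between the entropies of $W$ and $Z$. By \eqref{eq: domination}, a calculation
that needs such a lower bound can use \eqref{eq: main} and skip the numerical
optimization in \eqref{eq: K1}. We do not determine the smallest constant that
can replace~8 in \eqref{eq: main}; it is at least $\sqrt{2\pi e} \approx 4.133$
(see Section~\ref{section: comparison}).

\section{Proofs of the Bounds}

\subsection{Proof of Theorem~\ref{theorem: main}}
\label{subsection: main}

Fix $t \in \reals$, put $w \triangleq e^{\ii t}-1$, and let
\[
\Phi(s) \triangleq e^{(1-s)\lambda w} \prod_{k=1}^n (1+s p_k w),
\qquad 0 \leq s \leq 1,
\]
so that $\Phi(0) = \E[e^{\ii tZ}]$ and $\Phi(1) = \E[e^{\ii tW}]$. Since
$\lambda = \sum_j p_j$, the product rule gives
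\begin{equation}
\Phi'(s) = \sum_{j=1}^n \bigl[p_j w - p_j w (1+s p_j w)\bigr] \,
e^{(1-s)\lambda w} \prod_{k \neq j} (1+s p_k w)
= -s w^2 \sum_{j=1}^n p_j^2 \, \E\bigl[e^{\ii t Y_{j,s}}\bigr],
\label{eq: derivative}
\end{equation}
where $Y_{j,s}$ is the sum of a $\Po((1-s)\lambda)$ variable and of Bernoulli
variables with parameters $s p_k$ $(k \neq j)$, all independent. The mean of
$Y_{j,s}$ is $\lambda - s p_j$, and its variance is at most its mean. Hence
\begin{equation}
\E\bigl[(Y_{j,s}-\lambda)^2\bigr] \leq \lambda - s p_j + (s p_j)^2 \leq \lambda.
\label{eq: moment}
\end{equation}

Note that $-w^2 = 4 \sin^2(t/2) \, e^{\ii t}$, and that
$|\Phi(1)-\Phi(0)| \leq 2 \, \dtv(P_W, \Po(\lambda))$ by \eqref{eq: tv}. Integrate
\eqref{eq: derivative} over $[0,1]$, multiply by
$\frac12 e^{-\ii t(\lambda+1)}$, and take real parts. Using
$\cos v \geq 1 - v^2/2$ and \eqref{eq: moment}, we obtain
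\begin{align}
\dtv(P_W, \Po(\lambda))
&\geq \sin^2\Bigl(\frac t2\Bigr) \sum_{j=1}^n p_j^2
\int_0^1 2s \, \E\bigl[\cos\bigl(t(Y_{j,s}-\lambda)\bigr)\bigr] \, \mathrm{d}s
\nonumber \\
&\geq \sin^2\Bigl(\frac t2\Bigr) \Bigl(1-\frac{\lambda t^2}{2}\Bigr)
\sum_{j=1}^n p_j^2 .
\label{eq: every t}
\end{align}

Now take $t = 2y$, where $y \in (0,\frac{\pi}{2})$ solves $\cot y = 4\lambda y$.
Since $\tan\frac y2 \geq \frac y2$,
\[
4\lambda y^2 = y \cot y = \frac y2 \Bigl(\cot\frac y2 - \tan\frac y2\Bigr)
\leq 1-\frac{y^2}{4},
\]
and therefore
\[
(1+8\lambda)(1-2\lambda y^2)
= 1 + 8\lambda\Bigl(1-\frac{y^2}{4}\Bigr) - 16\lambda^2y^2
\geq 1 + 16\lambda^2y^2 = \frac{1}{\sin^2 y}.
\]
Thus the coefficient in \eqref{eq: every t} is at least $1/(1+8\lambda)$, which
proves Theorem~\ref{theorem: main}.

\subsection{Proof of Theorem~\ref{theorem: Sason}}
\label{subsection: Sason}

We bound $g_\lambda$ from below by evaluating $x$ at $0$ and $\pm1$. Fix
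parameters as in \eqref{eq: K1}, write $g$ and $h$ for the values of $g_\lambda$
and $h_\lambda$, and set
\[
r \triangleq \sqrt{\theta\lambda}, \qquad a \triangleq \alpha_2-\lambda, \qquad
b \triangleq \tfrac32 - a \geq 0, \qquad \delta \triangleq \alpha_2-\alpha_1 .
\]
Factoring the quadratic in $x$, and dropping the second term of \eqref{eq: h},
gives
\begin{equation}
x(u) = -(ru+a)(ru+\delta) \, e^{-u^2}, \qquad
r^2 h \geq \tfrac14 + 3b^2 + 3\lambda .
\label{eq: x and h}
\end{equation}
The function $x$ has a real zero and tends to $0$ at $\pm\infty$, so it attains
its maximum and its minimum, necessarily on $\mathcal{U}$. Hence \eqref{eq: g}
implies that
\begin{equation}
g \geq \lambda + x(u) \quad \text{and} \quad g \geq 2e^{-3/2}\lambda - x(u),
\qquad \forall \, u \in \reals .
\label{eq: g pointwise}
\end{equation}
In particular $g \geq \lambda > 0$, so we may assume that $h<1$. Then
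$r^2 > \frac14 + 3b^2$, and so $3r \geq \max\{\frac32, b\} \geq |a|$.

Let $\kappa \triangleq 3-e$. It lies between $\frac{5}{18}$ and $\frac13$, so
$r \geq \kappa|a|$. Take $u=0$ in the first inequality of
\eqref{eq: g pointwise}, and the better of $u = \pm1$ in the second. As
$2e^{-1/2} \geq 1$,
\begin{align*}
g &\geq \lambda - a\delta, \\
e g &\geq \lambda + r^2 + a\delta + r|a+\delta|
\geq \lambda + r^2 + a\delta + \kappa a(a+\delta).
\end{align*}
Adding $1+\kappa$ times the first line to the second eliminates $\delta$. Since
$a^2 \geq \frac94 - 3b$, the result is
\begin{equation}
4g \geq r^2 + \kappa a^2 + (2+\kappa)\lambda
\geq r^2 + \tfrac58 - b + \tfrac94 \lambda .
\label{eq: g lower}
\end{equation}
On the other hand, \eqref{eq: x and h} and the arithmetic-geometric mean
inequality give
\begin{equation}
r^2 + 2(1+8\lambda) h \geq \sqrt{(1+8\lambda)(2+24b^2+24\lambda)}
\geq \tfrac{11}{8} + b + \tfrac{55}{4}\lambda .
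\label{eq: h lower}
\end{equation}
The last step holds by the Cauchy-Schwarz inequality, because
$\frac12 \bigl(\frac{11}{8}\bigr)^2 + \frac{1}{24} < 1$ and
$\frac{1}{24}\bigl(\frac{55}{4}\bigr)^2 < 8$.

The sum of \eqref{eq: g lower} and \eqref{eq: h lower} is
$4g + 2(1+8\lambda)h \geq 2(1+8\lambda)$, that is,
$\frac{1-h}{2g} \leq \frac{1}{1+8\lambda}$. This proves \eqref{eq: domination}.
Together with Theorem~\ref{theorem: main} and the upper bound in \eqref{eq: BH},
it gives \eqref{eq: Sason}.

\subsection{The Classical Proof of the Upper Bound}
\label{subsection: upper}

This argument is due to Barbour and Eagleson (1983) and Barbour and Hall (1984).
Let $\pi_k \triangleq \Prob(Z=k)$ and $F_k \triangleq \Prob(Z \leq k)$. For
$\ell, k \in \naturals_0$, define
\[
f_\ell(0) \triangleq 0, \qquad
f_\ell(k+1) \triangleq \frac{\pi_\ell}{\lambda \pi_k}
\bigl(1_{\{\ell \leq k\}} - F_k\bigr),
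\]
so that $\lambda f_\ell(k+1) - k f_\ell(k) = 1_{\{k=\ell\}} - \pi_\ell$. A termwise
comparison shows that $F_k/\pi_k = \sum_{m=0}^k \pi_{k-m}/\pi_k$ increases in $k$,
and that $(1-F_k)/\pi_k = \sum_{m \geq 1} \pi_{k+m}/\pi_k$ decreases in $k$. Hence,
for $k \geq 1$, we have $f_\ell(k+1) \leq f_\ell(k)$ unless $\ell = k$, while
\[
f_k(k+1) - f_k(k)
= \frac1\lambda \Bigl(1 - F_k + \sum_{m=1}^k \frac mk \, \pi_m\Bigr)
\leq \frac{1-e^{-\lambda}}{\lambda}.
\]
Let $f$ be the sum of $f_\ell$ over the finitely many $\ell$ with
$P_W(\ell) > \pi_\ell$, and let $V_j \triangleq W - X_j$. Conditioning on $X_j$ in
the $j$-th term gives
\[
\dtv(P_W, \Po(\lambda)) = \sum_{j=1}^n \E\bigl[p_j f(W+1) - X_j f(W)\bigr]
= \sum_{j=1}^n p_j^2 \, \E\bigl[f(V_j+2) - f(V_j+1)\bigr]
\leq \frac{1-e^{-\lambda}}{\lambda} \sum_{j=1}^n p_j^2 .
\]

\section{A Comparison with Earlier Bounds}
\label{section: comparison}

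Dividing the upper bound in \eqref{eq: BH} by the lower bound \eqref{eq: main}
gives $(8+\frac1\lambda)(1-e^{-\lambda})$, which is less than~9 for every
$\lambda>0$. The table lists the limits of this ratio for the various lower
bounds. The two middle rows are taken from Sason (2013), and the row for $K_1$
rests on his numerical optimization.

\begin{center}
\begin{tabular}{l|c|c}
Lower bound & $\lambda \to 0$ & $\lambda \to \infty$ \\ \hline
Barbour and Hall (1984) & 32 & 32 \\
Sason (2013), closed form (his Corollary~1) & 20.601 & 10.539 \\
Sason (2013), coefficient $K_1$ & 1.69 & 10.539 \\
Theorem~\ref{theorem: main} & 1 & 8
\end{tabular}
\end{center}

In particular, \eqref{eq: main} is asymptotically exact as $\lambda \to 0$. When
$\lambda \to \infty$ and $\max_j p_j \to 0$, Deheuvels and Pfeifer (1986) showed
that
\[
\dtv(P_W, \Po(\lambda)) \sim \frac{1}{\sqrt{2\pi e} \, \lambda} \sum_{j=1}^n p_j^2 .
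\]
In this regime \eqref{eq: main} falls short of the true value by a factor of
$8/\sqrt{2\pi e} \approx 1.94$, compared with the factor 2.55 reported for $K_1$.
Finally, Sason (2013) notes that Remark~3.2.2 of Barbour et al. (1992) asserts
\eqref{eq: BH} with $\frac{1}{14}$ in place of $\frac{1}{32}$, without giving a
proof. That assertion follows from Corollary~\ref{corollary: ninth}.

\section*{References}
{\footnotesize \noindent
Barbour, A.D., 1988. Stein's method and Poisson process convergence. Journal of
Applied Probability~25A, 175--184.\\
Barbour, A.D., Eagleson, G.K., 1983. Poisson approximation for some statistics
based on exchangeable trials. Advances in Applied Probability~15, 585--600.\\
Barbour, A.D., Hall, P., 1984. On the rate of Poisson convergence. Mathematical
Proceedings of the Cambridge Philosophical Society~95, 473--480.\\
Barbour, A.D., Holst, L., Janson, S., 1992. Poisson Approximation. Oxford
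University Press.\\
\v{C}ekanavi\v{c}ius, V., 2016. Approximation Methods in Probability Theory.
Springer.\\
Chen, L.H.Y., 1975. Poisson approximation for dependent trials. Annals of
Probability~3, 534--545.\\
Deheuvels, P., Pfeifer, D., 1986. A semigroup approach to Poisson approximation.
Annals of Probability~14, 663--676.\\
Johnson, O., 2007. Log-concavity and the maximum entropy property of the Poisson
distribution. Stochastic Processes and their Applications~117, 791--802.\\
Le Cam, L., 1960. An approximation theorem for the Poisson binomial distribution.
Pacific Journal of Mathematics~10, 1181--1197.\\
Novak, S.Y., 2019. Poisson approximation. arXiv:1901.01847.\\
Sason, I., 2012. Entropy bounds for discrete random variables via coupling.
arXiv:1209.5259.\\
Sason, I., 2013. Improved lower bounds on the total variation distance for the
Poisson approximation. Statistics and Probability Letters~83, 2422--2431.
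arXiv:1301.7504.\\
Zacharovas, V., Hwang, H.-K., 2010. A Charlier-Parseval approach to Poisson
approximation and its applications. Lithuanian Mathematical Journal~50, 88--119.
arXiv:0810.4756.
}

\end{document}
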